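\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Model}{\mathcal{M}}
\newcommand{\proveswc}{\vdash_{\mathrm{wc}}}
\newcommand{\modelswc}{\models_{\mathrm{wc}}}
\newcommand{\ple}{\sqsubseteq}
\newcommand{\plepm}{\sqsubseteq^{\pm}}
\newcommand{\code}[1]{\widehat{#1}}
\newcommand{\rn}[1]{\textsc{#1}}
\newcommand{\wc}[1]{\textsc{wc}$_{#1}$}
\newcommand{\Rule}[3]{\dfrac{#2}{#3}\;\mbox{#1}}

\begin{document}

\title{A Short Proof of Completeness for Variable-Free Inequational\\ Reasoning in a Full Higher-Order Setting}
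\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moss and Icard gave a logic of inequalities between typed applicative terms without variables, in which constants may be declared monotone or antitone. They proved it complete for full type hierarchies over preorders in which any two elements have an upper and a lower bound. We give a short, self-contained proof of this theorem, for arbitrary signatures and arbitrary sets of hypotheses. The model is built over a set of first-order trees, and a single formula interprets the constants of all types. The rest is an argument about rewriting paths. No completion of preorders, extension of monotone maps, or elimination of constants from derivations is needed. The same construction shows that the five basic rules of this variable-free logic are complete for full hierarchies over arbitrary preorders, a question which Moss and Icard left open.
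\end{abstract}

\section{Introduction}

\paragraph{Monotonicity at higher types}
Many inferences depend only on whether an operation preserves or reverses an order. This is the information recorded in Dunn's tonoids~\cite{Dunn}, and it drives the monotonicity reasoning in natural language studied by van Benthem~\cite{vB}. For an example, suppose that $f$ is monotone, $g$ is antitone, and $f\leq g$ pointwise. If $x$ and $y$ have an upper bound $z$, then
\begin{equation}\label{eq-updown}
f(x)\leq f(z)\leq g(z)\leq g(y).
\end{equation}
With the roles of monotone and antitone exchanged, a lower bound gives the same conclusion. In a higher-order setting, the arguments and values here may themselves be functions. The intended models are then the \emph{full} structures, where a function type contains all functions, in the pointwise order.

\paragraph{The theorem of Moss and Icard}
Moss and Icard~\cite{MI} study such reasoning for terms built from typed constants by application. Their logic has five basic rules. It has further rules, derived from (\ref{eq-updown}), which are sound when the preorders are \emph{weakly complete}, that is, when the bounds $z$ always exist. Their main result~\cite[Theorem 3.18]{MI} is that the extended logic is complete for weakly complete full structures.

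The difficulty is that a constant has to act on all the elements of a function space, most of which are not named by terms. Their proof embeds the terms of each base type in a complete preorder. It then builds order embeddings by recursion on types, using at each function type an Extension Lemma which defines the missing values as joins of four families of known ones. Fresh constants of all types make the maps order-reflecting, and nine lemmas control the addition and removal of those constants.

\paragraph{What this paper does}
We avoid the extension problem by turning every argument, named or not, into a tree. All base types are interpreted by one set of first-order trees, which has a distinguished element $\Box$. An element $x$ of any type yields a tree $r(x)$: supply all the arguments of $x$, taking each to be constantly $\Box$. We then put
\[
\sem{f}(x_1)\cdots(x_\ell)=f(r(x_1),\ldots,r(x_\ell)).
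\]
This definition does not mention the order. Since $r$ is evaluation at fixed points, it is monotone for every preorder on the trees. So we obtain a full model just by imposing the required inequalities on trees (Lemma~\ref{lemma-construction}). It remains to check that no unprovable inequality between terms results. We do this by shortening rewriting paths (Lemmas~\ref{lemma-run} and~\ref{lemma-reflection}).

This proves the theorem of Moss and Icard with no added hypotheses (Theorem~\ref{theorem-main}). The model is weakly complete because we put a top and a bottom among the trees. If these are left out, the verification is easier still, and it shows that the five basic rules are complete for all full structures (Theorem~\ref{theorem-basic}). That statement is conjectured in~\cite[Sections 1 and 5]{MI}. As in that paper, both theorems concern terms without variables or abstraction.

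\paragraph{Related work}
The closest work is~\cite{MI}, and we know of no other proof of its main theorem. The language and the rules come from there. So do two ideas in our proof: testing functions at a fresh point $\Box$, and applying the rule (\wc{3}) to the two ends of a chain of inequalities~\cite[Lemma 3.4]{MI}. For a richer monotonicity calculus, interpreted in general (Henkin) structures, see~\cite{IMT}.

Completeness for full type structures goes back to Friedman~\cite{Friedman}. Our base set is a Herbrand universe. The idea of placing syntax at the base types and reading higher-type values back into it is that of Berger and Schwichtenberg~\cite{BS}; our $r$ is a crude form of their inverse to evaluation, with one placeholder where they have fresh variables. First-order encodings of applicative terms are also used to build higher-order models, not in general full, by Bentkamp et al.~\cite{BBCW}. Removing peaks from a path is a standard method for prefix rewriting; see B\"uchi~\cite{Buchi} and Caucal~\cite{Caucal} for such systems. Our proofs do not depend on any result from these sources.

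\subsection{Background: preorders}

A \emph{preorder} is a set with a reflexive and transitive relation $\leq$. Elements $x,y$ are \emph{comparable} if $x\leq y$ or $y\leq x$. A map $f$ between preorders is \emph{monotone} if $x\leq y$ implies $f(x)\leq f(y)$, and \emph{antitone} if $x\leq y$ implies $f(y)\leq f(x)$. We write $\QQ^{\PP}$ for the set of all functions from $\PP$ to $\QQ$, ordered pointwise.

\section{Syntax and Semantics}

We recall the framework of~\cite{MI}, and then give the model construction.

\subsection{Terms and full structures}

\emph{Types} are generated from an arbitrary set of base types $\beta$ by the operation $\sigma\to\tau$. Every type has a unique form $\sigma_1\to\cdots\to\sigma_\ell\to\beta$, with arrows associating to the right. The number $\ell\geq0$ is its \emph{arity}.

\begin{definition}
A \emph{signature} gives a preorder $\FF_\sigma$ of \emph{constants} for each type $\sigma$; each constant carries its type. A constant $f$ of function type may be tagged $+$, or $-$, or both, or neither. We write $f^+$ and $f^-$ to say that it has the tag shown. The \emph{terms} are the constants and the applications $tu:\tau$, for terms $t:\sigma\to\tau$ and $u:\sigma$. The arity of a term is that of its type. An \emph{inequality} is an expression $s\leq t$ with $s$ and $t$ terms of the same type.
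\end{definition}

\begin{definition}
A \emph{full structure} $\Model$ consists of preorders $\PP_\sigma$ with $\PP_{\sigma\to\tau}=(\PP_\tau)^{\PP_\sigma}$, and monotone maps $\sem{\ }:\FF_\sigma\to\PP_\sigma$, such that $\sem f$ is monotone if $f^+$ and antitone if $f^-$. Terms are interpreted by $\sem{tu}=\sem t(\sem u)$, and $\Model\models s\leq t$ means $\sem s\leq\sem t$.
\end{definition}

Throughout, we fix a signature and a set $\Gamma$ of inequalities, both of any size. We write $\Gamma\models s\leq t$ if $s\leq t$ holds in all full structures satisfying $\Gamma$.

\subsection{Proof system}

We write $\Gamma\vdash s\leq t$ if $s\leq t$ is derivable by the rules of Figure~\ref{fig-basic} from $\Gamma$ and the inequalities and tags of the signature. Soundness of these rules is immediate from the definitions.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{.92\textwidth}
\[
\Rule{\rn{refl}}{}{t\leq t}\qquad
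\Rule{\rn{trans}}{s\leq t\quad t\leq u}{s\leq u}\qquad
\Rule{\rn{point}}{s\leq t}{su\leq tu}
\]
\[
\Rule{\rn{mono}}{f^+\quad u\leq v}{fu\leq fv}\qquad
\Rule{\rn{anti}}{f^-\quad u\leq v}{fv\leq fu}
\]
\end{minipage}}
\caption{The five basic rules.\label{fig-basic}}
\end{figure}

\subsection{Trees, and a construction lemma}

Let $L$ be a set of new symbols, called \emph{atoms}, one of which is $\Box$. The set $U_L$ of \emph{trees} is the least set which contains the atoms and contains the formal expression $f(c_1,\ldots,c_\ell)$ whenever $f$ is a constant of arity $\ell\geq0$ and $c_1,\ldots,c_\ell\in U_L$. There is no type restriction on the $c_i$. Trees other than atoms are \emph{proper}. The atoms are not added to the signature, and they never occur in terms or derivations.

\begin{definition}
For a term $t=fu_1\cdots u_j$ and a list $\bar c$ of trees whose length is the arity of $t$, define by recursion on $t$
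\[
t[\bar c]=f(\code{u_1},\ldots,\code{u_j},\bar c),
\qquad
\code t=t[\Box,\ldots,\Box].
\]
The tree $\code t$ is the \emph{code} of $t$. A \emph{$\sigma$-code} is the code of a term of type $\sigma$.
\end{definition}

No code equals $\Box$. Hence $\code t$ determines $f$, $j$ and the $\code{u_i}$, and so by induction it determines $t$. Also,
\begin{equation}\label{eq-shift}
(tu)[\bar c]=t[\code u,\bar c].
\end{equation}

\begin{lemma}[Construction Lemma]\label{lemma-construction}
Let $\leq$ be a preorder on $U_L$ such that, for all lists $\bar c$ of the appropriate length:
\begin{enumerate}
\item if $s\leq t$ belongs to $\Gamma$ or to the signature, then $s[\bar c]\leq t[\bar c]$;
\item the map $a\mapsto f[a,\bar c]$ is monotone if $f^+$, and antitone if $f^-$.
\end{enumerate}
Then $\Gamma$ has a full model $\Model$, with every base preorder equal to $(U_L,\leq)$, such that $\Model\models s\leq t$ implies $\code s\leq\code t$.
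\end{lemma}

\begin{proof}
Take the full hierarchy with $\PP_\beta=(U_L,\leq)$ for all $\beta$. Define $e_\sigma\in\PP_\sigma$ and $r_\sigma:\PP_\sigma\to U_L$ by
\[
e_\beta=\Box,\qquad e_{\sigma\to\tau}(x)=e_\tau,\qquad
r_\beta(x)=x,\qquad r_{\sigma\to\tau}(x)=r_\tau(x(e_\sigma)).
\]
By induction on $\sigma$, the map $r_\sigma$ is monotone and $r_\sigma(e_\sigma)=\Box$. We drop the subscripts on $r$. Interpret each constant $f$, of arity $\ell$, by
\[
\sem f(x_1)\cdots(x_\ell)=f(r(x_1),\ldots,r(x_\ell)).
\]
We claim that for every term $t$, of arity $\ell$ say,
\begin{equation}\label{eq-value}
\sem t(x_1)\cdots(x_\ell)=t[r(x_1),\ldots,r(x_\ell)]
\qquad\mbox{and}\qquad r(\sem t)=\code t.
\end{equation}
For each $t$, the second equation follows from the first by taking $x_i=e_{\sigma_i}$. The first holds for constants by definition. For an application $tu$, the induction hypothesis and (\ref{eq-shift}) give
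\[
\sem{t}(\sem u)(x_1)\cdots(x_\ell)=t[\code u,r(x_1),\ldots,r(x_\ell)]=(tu)[r(x_1),\ldots,r(x_\ell)].
\]

Inequalities in $\PP_\sigma$ can be checked after supplying all arguments. So (\ref{eq-value}) and condition 1 show that the inequalities of $\Gamma$ and of the signature hold. Condition 2 and the monotonicity of $r$ show that the tags are respected. Finally, if $\sem s\leq\sem t$, then $\code s=r(\sem s)\leq r(\sem t)=\code t$.
\end{proof}

\section{Completeness for Weakly Complete Full Structures}

\begin{definition}
A preorder is \emph{weakly complete} if any two of its elements have a common upper bound and a common lower bound. A full structure is weakly complete if its base preorders are.
\end{definition}

We write $\modelswc$ for consequence over weakly complete full structures, and $\proveswc$ for derivability when the rules of Figure~\ref{fig-wc} are added to the basic ones. These are the rules of~\cite[Figure 2]{MI}.

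\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{.92\textwidth}
\[
\Rule{\wc{1}}{f^+\quad g^-\quad f\leq g}{fu\leq gv}\qquad
\Rule{\wc{2}}{f^-\quad g^+\quad f\leq g}{fu\leq gv}
\]
\[
\Rule{\wc{3}}{g\leq f\quad fu\leq kv\quad k\leq h}{g\leq h}
\]
\end{minipage}}
\caption{The rules for weak completeness. Here $f,g,h,k:\sigma\to\tau$ are constants and $u,v:\sigma$ are any terms. In the last rule, $g$ and $f$ must carry opposite tags, and so must $k$ and $h$.\label{fig-wc}}
\end{figure}

The new rules are sound. Indeed, weak completeness passes pointwise to all types, so (\ref{eq-updown}) and its dual justify (\wc{1}) and (\wc{2}). Under the premises of (\wc{3}), they give $\sem g(x)\leq\sem{fu}\leq\sem{kv}\leq\sem h(x)$ for all $x$.

In this section, $s\ple t$ abbreviates $\Gamma\proveswc s\leq t$. We write $f\plepm g$ if $f$ and $g$ are constants with $f\ple g$, and either $f^+$ and $g^-$, or $f^-$ and $g^+$.

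\subsection{The preorder on trees}\label{section-preorder}

Let $L=\{\Box,\bot,\top\}$. We generate the preorder on $U_L$ in stages.

\begin{definition}\label{def-order}
Let $a\leq_0b$ mean that $a=\bot$, or $b=\top$, or $a=b$. Given $\leq_n$, the \emph{$n$-steps} are the following, for all lists $\bar c$ of the appropriate length:
\[
\begin{array}{lll}
\mbox{\emph{neutral}:} & s[\bar c]\leadsto t[\bar c] & \mbox{if $s\ple t$;}\\[2pt]
\mbox{\emph{positive}:} & f[a,\bar c]\leadsto f[b,\bar c] & \mbox{if $f^+$ and $a\leq_n b$;}\\[2pt]
\mbox{\emph{negative}:} & f[a,\bar c]\leadsto f[b,\bar c] & \mbox{if $f^-$ and $b\leq_n a$.}
\end{array}
\]
Steps apply to whole trees only. Those of the last two kinds are \emph{signed} steps \emph{at $f$}. An \emph{$n$-path} is a finite sequence of zero or more consecutive $n$-steps. Let $a\leq_{n+1}b$ mean that $a=\bot$, or $b=\top$, or there is an $n$-path from $a$ to $b$. Let $\leq$ be the union of the relations $\leq_n$.
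\end{definition}

Both ends of a step are proper trees. So under each $\leq_n$, only $\bot$ is below $\bot$, only $\top$ is above $\top$, and
\begin{equation}\label{eq-isolated}
\mbox{$\Box$ is not comparable with any code.}
\end{equation}
The first two facts and concatenation of paths show that $\leq_n$ is a preorder. By induction, ${\leq_n}\subseteq{\leq_{n+1}}$. Thus $\leq$ is a preorder with a least and a greatest element. The neutral steps ensure condition 1 of Lemma~\ref{lemma-construction}, and the signed steps ensure condition 2.

What we have to prove is that for every $n$:
\begin{equation}\tag{$H_n$}
\mbox{if $s$ and $t$ have the same type and $\code s\leq_n\code t$, then $s\ple t$.}
\end{equation}
A path between codes may pass through trees that are not codes. We keep track of how much of such a tree is a term.

\begin{definition}
Consider a proper tree $f(c_1,\ldots,c_\ell)$, where $f:\sigma_1\to\cdots\to\sigma_\ell\to\beta$. Let $j\geq 0$ be largest such that for each $i\leq j$, the tree $c_i$ is a $\sigma_i$-code, say $\code{u_i}$. The \emph{stem} of the tree is the term $fu_1\cdots u_j$, its \emph{tail} is the list $c_{j+1},\ldots,c_\ell$, and its \emph{rank} is $\ell-j$.
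\end{definition}

So the stem and tail of $t[\bar c]$ are found by moving entries from the front of $\bar c$ into the term, using (\ref{eq-shift}), for as long as they are codes of the right type. In particular, $\code t$ has stem $t$, and its rank is the arity of $t$.

\begin{example}
Let $f:\beta\to\beta$ and $\varphi:(\beta\to\beta)\to\beta\to\beta$. Then $\code f=f(\Box)$ and $\code{\varphi f}=\varphi(f(\Box),\Box)$. The tree $\varphi(f(\Box),\top)$ has stem $\varphi f$ and rank $1$. The tree $\varphi(f(\top),\Box)$ has stem $\varphi$ and rank $2$.
\end{example}

\begin{lemma}\label{lemma-neutral}
A neutral step preserves the tail, and replaces the stem $s'$ by a stem $t'$ with $s'\ple t'$.
\end{lemma}

\begin{proof}
Let the step be $s[\bar c]\leadsto t[\bar c]$ with $s\ple t$. Since $s$ and $t$ have the same type, the same entries of $\bar c$ move into both stems. Now use (\rn{point}).
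\end{proof}

\subsection{The Run Lemma}

We first treat paths in which all signed steps act on the same argument place.

\begin{definition}
A \emph{run} is an $n$-path written in the form
\[
t_0[c_0,\bar d]\leadsto t_1[c_1,\bar d]\leadsto\cdots\leadsto t_m[c_m,\bar d],
\]
with all the $t_i$ of one type $\sigma\to\tau$, in which each step either is neutral, with $t_i\ple t_{i+1}$ and $c_i=c_{i+1}$, or is a signed step at the constant $t_i=t_{i+1}$.
\end{definition}

\begin{lemma}[Run Lemma]\label{lemma-run}
Assume $(H_n)$, and consider a run as above.
\begin{enumerate}
\item If $c_0$ and $c_m$ are not comparable under $\leq_n$, then $t_0\ple f\plepm g\ple t_m$ for some $f$ and $g$.
\item If $c_0=\code u$ and $c_m=\code v$ with $u,v:\sigma$, then $t_0u\ple t_mv$. So by (\ref{eq-shift}), the run can be replaced by one neutral step.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $t_0\ple t_1\ple\cdots\ple t_m$.

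Suppose that both signs occur: a step at $f$ is followed later by a step of the opposite sign at $g$. Then $t_0\ple f\plepm g\ple t_m$, which gives part 1. For part 2, we have $t_0u\ple fu\ple gv\ple t_mv$ by (\rn{point}) and (\wc{1}) or (\wc{2}).

Otherwise $c_0$ and $c_m$ are comparable, by transitivity, and only part 2 needs proof. If there is no signed step, then $u=v$, and (\rn{point}) applies. If there is one, say at $f$, then $(H_n)$ gives $u\ple v$ when the signed steps are positive, and $v\ple u$ when they are negative. By (\rn{point}) and (\rn{mono}) or (\rn{anti}), $t_0u\ple fu\ple fv\ple t_mv$.
\end{proof}

\subsection{Completeness theorem}

\begin{lemma}\label{lemma-reflection}
$(H_n)$ holds for all $n$.
\end{lemma}

\begin{proof}
$(H_0)$ holds because a code determines its term. Assume $(H_n)$. For $(H_{n+1})$, we show that if $s$ and $t$ have the same type and there is an $n$-path from $\code s$ to $\code t$, then $s\ple t$. We use induction on the length of the path, for all types at once.

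Call a step a \emph{rise}, a \emph{fall}, or \emph{level} if it increases, decreases, or preserves the rank. Neutral steps are level, by Lemma~\ref{lemma-neutral}. Consider a signed step $f[a,\bar c]\leadsto f[b,\bar c]$, with $f:\sigma\to\tau$.
\begin{itemize}
\item If $a$ and $b$ are both $\sigma$-codes, we replace it by a neutral step, using Lemma~\ref{lemma-run}(2) with $m=1$.
\item If neither is a $\sigma$-code, both ends have stem $f$, and the step is level.
\item If exactly one is a $\sigma$-code, the step is a rise or a fall. The $\sigma$-code is at the end of lower rank, and the other end has stem $f$.
\end{itemize}
Together with Lemma~\ref{lemma-neutral}, this shows the following.
\begin{quote}
$(*)$\quad A sequence of zero or more level steps, together with a rise just before it, or a fall just after it, or both, is a run. Its entry $c_0$ is a $\sigma$-code if it begins with a rise, and its entry $c_m$ is a $\sigma$-code if it ends with a fall.
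\end{quote}
Here each tree of the level part is written as $t_i[c_i,\bar d]$ with $t_i$ its stem, and $\sigma\to\tau$ is the common type of these stems. There are now three cases.

\medskip\noindent\emph{Case 1: all steps are level.} Each step keeps the stem or raises it in $\ple$. The first stem is $s$ and the last is $t$, so $s\ple t$.

\medskip\noindent\emph{Case 2: some rise comes before some fall.} Choose such a pair with only level steps between them. By $(*)$ and Lemma~\ref{lemma-run}(2), this part of the path, which has at least two steps, can be replaced by one step. The induction hypothesis gives $s\ple t$.

\medskip\noindent\emph{Case 3: neither of the above.} Since $\code s$ and $\code t$ have equal rank, the path has both a fall and a rise. So the first step that is not level is a fall, and the last is a rise. Cut the path just after that fall and just before that rise. By $(*)$, the two outer pieces are runs, and the path has the form
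\[
s[\Box,\bar\Box]\ \leadsto\cdots\leadsto\ s'[\code u,\bar\Box]
\ \leadsto\cdots\leadsto\ t'[\code v,\bar\Box]
\ \leadsto\cdots\leadsto\ t[\Box,\bar\Box],
\]
where $s,s',t',t:\sigma\to\tau$ and $u,v:\sigma$, and $\bar\Box$ is a list of copies of $\Box$. The middle piece, possibly of length zero, is a shorter path from $\code{s'u}$ to $\code{t'v}$. So $s'u\ple t'v$ by the induction hypothesis. By (\ref{eq-isolated}), Lemma~\ref{lemma-run}(1) applies to both outer pieces. It gives constants with
\[
s\ple g\plepm f\ple s'\qquad\mbox{and}\qquad t'\ple k\plepm h\ple t.
\]
Then $fu\ple s'u\ple t'v\ple kv$. By (\wc{3}), $g\ple h$, and hence $s\ple t$.
\end{proof}

\begin{theorem}[Completeness; Moss and Icard]\label{theorem-main}
If $\Gamma\modelswc s\leq t$, then $\Gamma\proveswc s\leq t$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lemma-construction} to the preorder of Definition~\ref{def-order}. The resulting full model of $\Gamma$ is weakly complete, since $\bot$ and $\top$ bound its base preorders. So it satisfies $s\leq t$. Thus $\code s\leq_n\code t$ for some $n$, and $s\ple t$ by Lemma~\ref{lemma-reflection}.
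\end{proof}

\section{Variations and Extensions}

\subsection{The logic of all full structures}

Dropping $\bot$ and $\top$ from the construction settles the completeness of the five basic rules.

\begin{theorem}\label{theorem-basic}
$\Gamma\models s\leq t$ if and only if $\Gamma\vdash s\leq t$.
\end{theorem}

\begin{proof}
We have already noted soundness. For completeness, take $L=\{\Box\}$, and now let $s\ple t$ mean $\Gamma\vdash s\leq t$. Define $\leq_n$ and $\leq$ as in Definition~\ref{def-order}, omitting the clauses about $\bot$ and $\top$. As before, $\leq$ is a preorder satisfying the conditions of Lemma~\ref{lemma-construction}. Lemma~\ref{lemma-neutral} still holds, and $\Box$ is now comparable only with itself. By Lemma~\ref{lemma-construction}, it suffices to show for all $n$:
\begin{quote}
if $p\leq_n q$ and at least one of $p,q$ is a code, then $p=\code s$ and $q=\code t$ for terms $s\ple t$ of one type.
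\end{quote}
This is clear for $n=0$. Assume it for $n$. By (\rn{refl}) and (\rn{trans}), we need only prove the conclusion for a single $n$-step $p\leadsto q$ with a code at one end.

For a neutral step, use Lemma~\ref{lemma-neutral}: a proper tree is a code exactly when every entry of its tail is $\Box$, and then it is the code of its stem.

Consider a signed step $f[a,\bar c]\leadsto f[b,\bar c]$ with $f:\sigma\to\tau$. Since one end is a code, one of $a,b$ is either $\Box$ or a $\sigma$-code. If it is $\Box$, then $a=b$, and so $p=q$. Otherwise the induction hypothesis gives $a=\code u$ and $b=\code v$ with $u,v:\sigma$, where $u\ple v$ if the step is positive and $v\ple u$ if it is negative. By (\rn{mono}) or (\rn{anti}), $fu\ple fv$. So $p\leadsto q$ is also a neutral step, and that case has been treated.
\end{proof}

\subsection{A caution about polarity assertions as conclusions}

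In~\cite[Section 4.2]{MI}, tags are also allowed as conclusions. A structure satisfies $g^+$ if $\sem g$ is monotone. One new rule infers $g^+$ from $h^+$, $h\leq g$ and $g\leq h$, and another does the same for $-$. Theorem 4.2 of that paper (in the arXiv version) asserts that the resulting system derives all the tags that hold in the weakly complete full models of $\Gamma$. We do not reprove this, because it fails as stated.

\begin{example}
Take just the constants $a:\beta$ and $k^+,g^-,f^+:\beta\to\beta$, with only the tags shown and with the discrete order. Let
\[
\Gamma=\{k\leq g,\ \ g\leq f,\ \ fa\leq ka\}.
\]
In a weakly complete full model of $\Gamma$, (\ref{eq-updown}) and its dual give $\sem g(x)\leq\sem{fa}\leq\sem{ka}\leq\sem g(y)$ for all $x,y$. So $\sem g$ is monotone. A smallest derivation of $g^+$ would end with the new rule, with $h=f$ or $h=k$. It would therefore contain a derivation of $f\leq g$ or of $g\leq k$. But all the rules are sound, and both inequalities fail in the model of $\Gamma$ over the chain $0<1<2$ given by
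\[
\sem a=1,\qquad\sem k(x)=\min(x,1),\qquad\sem g(x)=1,\qquad\sem f(x)=\max(x,1).
\]
\end{example}

The example has no bearing on Theorems~\ref{theorem-main} and~\ref{theorem-basic}, whose conclusions are inequalities.

\section{Conclusion}

Theorems~\ref{theorem-main} and~\ref{theorem-basic} both come from Lemma~\ref{lemma-construction}, which reduces the construction of a full model to the choice of a preorder on first-order trees. In each case a single model of $\Gamma$ refutes all the underivable inequalities, and its base preorders are countable if there are countably many constants. The proof also locates the role of each rule for weak completeness: (\wc{1}) and (\wc{2}) help to remove the peaks of a path, and (\wc{3}) crosses the valley that is left.

We have not treated the variations in~\cite{MI} on posets and on equality, nor the richer type system proposed there in which the arrows themselves carry polarities. It would be interesting to know whether a tree model works for that system, and which rules give completeness when tags are allowed as conclusions.

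\end{document}
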